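# Exact Lopsidedness Thresholds for the Cartesian Gaussian Additive Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when maximum likelihood estimation is well-posed in the Cartesian linear Gaussian additive noise model, which attaches a causal graph to each axis of a tensor. The Lopsidedness Theorem of Andrew, Westhead and Cutillo states a sufficient condition for strong convexity. We show that this condition is not sufficient, and replace it with necessary and sufficient conditions for existence, uniqueness and strong convexity. These cover every shape, every number of replicates and every choice of candidate graphs. We also bound the strong convexity constant all the way up to the threshold, and prove that an L1 penalty alone gives a unique solution however lopsided the data are.

## 1 Introduction

In many datasets, both the rows and the columns carry causal structure. In single-cell RNA sequencing, genes regulate other genes and cells signal to other cells. Andrew, Westhead and Cutillo [1] describe such data by the Cartesian linear Gaussian additive noise model (⊞-LGAM):

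$$\mathbf X=\mathbf C_1\mathbf X+\mathbf X\mathbf C_2^T+\mathbf E .$$

Here $\mathbf E$ is standard Gaussian noise, and each $\mathbf C_\ell$ is the weighted adjacency matrix of a directed acyclic graph (DAG). For tensors, there is one such term per axis.

The model is usually fitted to one observation, so each axis must borrow its samples from the others. This can fail when the data are *lopsided*, with one axis much longer than the rest. For a $d_1\times\dots\times d_K$ observation, Theorem 1 of [1] states, without proof, that the negative log-likelihood is almost surely strongly convex if

$$\prod_\ell d_\ell+K\ \ge\ 1+\sum_\ell\frac{d_\ell^2-d_\ell}{2}.\tag{1}$$

Their recovery bound is then expressed through the strong convexity constant, whose size is left unspecified. In this paper we find the true threshold and estimate the constant.

### 1.1 Our contributions

We characterize existence, uniqueness and strong convexity exactly (Theorem 1). Condition (1) turns out to be too permissive. The existence condition in Corollary 2 of [1] is too restrictive by a factor of $K/2$, which we remove. We also show that the Frobenius penalty used in [1] to handle lopsided data is not needed for existence or uniqueness (Corollary 2). For Gaussian data we bound the strong convexity constant (Theorem 2), which gives an explicit recovery rate (Corollary 3). All proofs are in the supplementary material below.

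### 1.2 Notation

Write $[k]=\{1,\dots,k\}$. We order the axes so that $2\le d_1\le\dots\le d_K$, and call axis $K$ *long* and the others *short*. Let $d_\forall=\prod_\ell d_\ell$ and $d_{\setminus\ell}=d_\forall/d_\ell$. We allow $n\ge1$ replicates, whereas [1] has $n=1$. Put

$$m_\ell=nd_{\setminus\ell},\qquad m=m_K,\qquad q=d_K .$$

The vectorized replicates are the columns of $X\in\mathbb R^{d_\forall\times n}$. The unfolding of the whole dataset along axis $\ell$ is $X_{(\ell)}\in\mathbb R^{d_\ell\times m_\ell}$. The dataset is a *single matrix* if $K=2$ and $n=1$.

A Kronecker sum $H=\bigoplus_\ell A_\ell=\sum_\ell I\otimes A_\ell\otimes I$ determines its factors up to multiples of the identity. Unless stated otherwise, we take the short factors to be traceless, so that

$$n\|H\|_F^2=\sum_\ell m_\ell\|A_\ell\|_F^2 .\tag{2}$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{od}$ for the sum of the absolute off-diagonal entries. The letters $c,C$ denote positive absolute constants, which may change from line to line.

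## 2 Background

### 2.1 Kronecker-structured covariance estimation

Existence thresholds are best understood when the covariance is a Kronecker *product*. Derksen, Makam and Walter [2] determined them for all tensor normal models. Zhan and Katzfuss [3] give sufficient conditions when the inverse Cholesky factor is a Kronecker product of sparse matrices. In the ⊞-LGAM this factor is a Kronecker *sum*, so those results do not apply.

The closest quantitative results are those of Franks et al. [4] and He and Cheng [5]. Lemma 1 of [5] shows, for white noise, that $\|HX\|_F^2$ is comparable to $n\|H\|_F^2$ for all Kronecker sums once $m\ge CK^2q$. Our Lemma 5 adapts its lower bound to correlated data. We then use triangularity to reach $m=q$.

### 2.2 Causal structure discovery

For an ordinary Gaussian DAG model, the maximum likelihood estimate exists almost surely exactly when the number of samples exceeds the largest in-degree; see Drton et al. [6]. Makam, Reichenbach and Seigal [7] bound the thresholds of DAG models with tied parameters. In both settings the likelihood splits into separate regressions. The ⊞-LGAM likelihood does not split, because an edge weight on one axis can be offset by weights on another.

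## 3 The model

Assume the causal order is known. On each axis, fix a *candidate graph* $\mathfrak G_\ell$ on $[d_\ell]$ whose edges $i\to j$ satisfy $i<j$. Write $\mathrm{pa}(j)$ for the set of parents of $j$.

Let $\mathbb L^\oplus$ be the space of sums $\bigoplus_\ell A_\ell$ in which $(A_\ell)_{ji}=0$ unless $i=j$ or $i\to j$ in $\mathfrak G_\ell$. Let $\mathbb L^\oplus_{++}$ consist of its elements with positive diagonal. On $\mathbb L^\oplus_{++}$ we minimize either of

$$f(L)=\tfrac1n\|LX\|_F^2-2\log\det L,\qquad F(L)=f(L)+\sum_\ell\lambda_\ell\sqrt{d_{\setminus\ell}}\,\|A_\ell\|_{od}.$$

For complete candidate graphs, these are Equations 3 and 4 of [1] with no Frobenius penalty. That paper has $L^TX$ in place of $LX$. Reversing every axis converts one convention to the other.

Single matrices need one more definition.

**Definition 1 (Slack intervals)** *Consider a single matrix, with $p=d_1$ and all in-degrees below $p$. For a vertex $j$ of either graph, let $h_j=\min(j,p)$. Let $I_j$ consist of the $h_j-1-|\mathrm{pa}(j)|$ smallest elements of $[h_j-1]\setminus\mathrm{pa}(j)$. The slack intervals of $j$ are the sets $\{i,\dots,h_j-1\}$ with $i\in I_j$. Intervals belonging to different vertices count as distinct. A set of integers is* matched *to a family of intervals if each of its elements is assigned a different interval containing it.*

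**Example 1** For a square matrix, each missing edge $i\to j$ contributes the interval $\{i,\dots,j-1\}$. In the $3\times3$ case, deleting $1\to3$ from both complete graphs gives $\{1,2\}$ twice, so $[2]$ can be matched. Deleting $1\to2$ instead gives $\{1\}$ twice, so it cannot. Both models have nine parameters.

**Theorem 1 (Exact Lopsidedness Theorem)** *Suppose $X$ has a Lebesgue density, and let $\Delta$ be the largest in-degree of $\mathfrak G_K$. Almost surely:*

*(a) If $\Delta\ge m$, then $f$ is unbounded below.*

*(b) If $\Delta<m$, then $f$ has exactly one minimizer.*

*(c) If the dataset is not a single matrix, $f$ is strongly convex if and only if $\Delta<m$.*

*(d) For a single matrix, $f$ is strongly convex if and only if $\Delta<m$ and $[d_1-1]$ can be matched to the slack intervals.*

By Example 1, no count of parameters could replace the condition in (d).

**Corollary 1** *Suppose $X$ has a density and the candidate graphs are complete. Almost surely, $f$ has a minimizer if and only if*

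$$d_K\le n\,d_{\setminus K}.$$

*In that case the minimizer is unique, and $f$ is strongly convex exactly when the dataset is not a single matrix.*

**Corollary 2** *Suppose $X$ has a density and every $\lambda_\ell>0$. For every shape, every $n$ and all candidate graphs, $F$ almost surely has exactly one minimizer.*

Count data have no density, so we also give a deterministic criterion.

**Proposition 1** *For complete candidate graphs and arbitrary $X$, the function $f$ has a minimizer if and only if every $X_{(\ell)}$ has rank $d_\ell$.*

## 4 Theory

We now ask how strongly convex $f$ is. Let $\mu$ be its largest strong convexity constant in the Frobenius norm, and set

$$\gamma=\frac1m\lambda_{\min}\big(X_{(K)}X_{(K)}^T\big),\qquad r=m-q+1 .$$

**Theorem 2** *Let the candidate graphs be complete, with $K\ge2$ and $q\le m$, and suppose the dataset is not a single matrix. Let $\operatorname{vec}[X]$ be centered Gaussian with covariance between $\sigma^2I$ and $\kappa\sigma^2I$. Put $\varepsilon=c_0/(K\kappa)^2$, where $c_0\in(0,1)$ is a sufficiently small absolute constant.*

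*(a) We always have $\mu\le2\gamma$. For every $u>0$,*

$$\mathbb P\big(\gamma\le u\sigma^2r^2/m^2\big)\le(Cu)^{r/4}.$$

*(b) Suppose $nd_1\cdots d_{K-2}\ge1/\varepsilon$. Except with probability at most $\pi=(K+1)e^{-\varepsilon\sqrt{nd_\forall}/2}$,*

$$\frac{c\,\gamma}{(K\kappa)^3}\ \le\ \mu\ \le\ 2\gamma .$$

*(c) Without the hypothesis in (b), for each $\delta\in(0,1)$ we have $\mu\ge\sigma^2\big(\delta/(\kappa nd_\forall)\big)^C$ with probability at least $1-\delta$.*

The hypothesis in (b) does not involve the two longest axes, so it permits $q=m$. Under it, for fixed $K$ and $\kappa$, the constant $\mu$ is at least of order $\sigma^2r^2/m^2$.

This order cannot be improved in general. For standard white noise, $\gamma\to(1-\sqrt y)^2$ when $q/m\to y\in(0,1)$ [8], and $m^2\gamma$ has a limiting law on $(0,\infty)$ when $q=m\to\infty$ [9].

**Corollary 3** *In the setting of Theorem 2(b), let the replicates be independent with law $\mathcal N(0,(L^{*T}L^*)^{-1})$. Suppose the factors of $L^*\in\mathbb L^\oplus_{++}$ have $s$ nonzero off-diagonal entries in total. Take $u>0$, $0<t\le m$ and every $\lambda_\ell=8\sigma\sqrt{\kappa t/n}$. Except with probability at most $2Kq^2e^{-t}+(Cu)^{r/4}+\pi$, the minimizer of $F$ satisfies*

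$$\|\hat L-L^*\|_F\le\frac{CK^3\kappa^{7/2}}{u\sigma}\cdot\frac{m^2}{r^2}\sqrt{\frac{(s+\sum_\ell d_\ell)\,t}{n}} .$$

## 5 Results

Table 1 applies the theorems to one observation with complete candidate graphs. Its first three rows are shapes used in the experiments of [1].

| Shape | Minimizer of $f$ | $f$ strongly convex | Minimizer of $F$ |
|---|---|---|---|
| $50\times50$ | unique | no | unique |
| $50\times100$ and $11\times640$ | none | no | unique |
| $40\times40\times40$ | unique | yes | unique |
| $40\times40\times1600$ | unique | yes | unique |
| $40\times40\times1601$ | none | no | unique |

Table 1: Almost-sure behavior for data with a density.

For $40\times40\times q$ data, Corollary 2 of [1] reaches $q=1066$, while the exact limit is $1600$. For 11 genes and 640 cells, an unpenalized solution exists exactly when each cell has at most ten candidate parents.

The shapes $2\times3$ and $2\times2\times5$ satisfy (1), yet Proposition 1 shows that they have no minimizer for any data. Square matrices also satisfy (1), and do not give strong convexity. Theorem 1 and Corollary 1 of [1] are therefore false as stated.

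## 6 Discussion

Existence and uniqueness in the ⊞-LGAM depend on the candidate graphs only through the largest in-degree on the longest axis. The same is true of strong convexity, except for single matrices, where a matching condition is also needed.

Theorem 1 is a complete classification, but the quantitative theory leaves two questions open. For a small number of nearly square matrices, we prove only the polynomial bound of Theorem 2(c), and we do not know whether $\mu$ remains comparable to $\gamma$. Also, Corollary 3 assumes Gaussian data, so it does not cover the α-sub-exponential distributions allowed in Theorem 2 of [1].

# Supplementary material

## A Proofs for Section 3

### A.1 Reduction to linear algebra

Let $\mathbb K=\{H\in\mathbb L^\oplus:HX=0\}$.

**Lemma 1** *For any $X$:*

*(i) $\mu=\min_{0\ne H\in\mathbb L^\oplus}2\|HX\|_F^2/(n\|H\|_F^2)$. In particular, $f$ is strongly convex if and only if $\mathbb K=0$.*

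*(ii) If some $H\in\mathbb K$ has a nonnegative, nonzero diagonal, then $f$ is unbounded below. Otherwise $f$ has a minimizer.*

*(iii) Two minimizers of $f$, or two minimizers of $F$, differ by an element of $\mathbb K$ with zero diagonal.*

*Proof.* Since $L$ is triangular, the second derivative of $f$ in direction $H$ is

$$\tfrac2n\|HX\|_F^2+2\sum_iH_{ii}^2/L_{ii}^2 .$$

Taking $L=xI$ with $x\to\infty$ gives (i). The function $f$ is strictly convex in the pair $(LX,\operatorname{diag}L)$ and the penalty is convex, which gives (iii).

If $H$ is as in (ii), then $f(I+xH)\to-\infty$ as $x\to\infty$. Suppose there is no such $H$. Let $\mathbb K_0$ be the subspace of $\mathbb K$ with zero diagonal. Both $f$ and its domain are invariant under adding elements of $\mathbb K_0$, so we may restrict to its orthogonal complement in $\mathbb L^\oplus$.

On the closed cone of matrices in this complement with nonnegative diagonal, $LX$ vanishes only at $L=0$. By compactness, $\|LX\|_F/\|L\|_F$ is bounded away from zero there. Thus $f\to\infty$ as $\|L\|_F\to\infty$. Also $f\to\infty$ when $L$ stays bounded and a diagonal entry tends to zero. The sublevel sets are therefore compact. ∎

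*Proof of Proposition 1.* Suppose $z^TX_{(\ell)}=0$ with $z\neq0$. Scale $z$ so that its last nonzero entry is $z_j=1$. The single factor $A_\ell=e_jz^T$ gives an element of $\mathbb K$ with nonnegative, nonzero diagonal, so there is no minimizer.

Conversely, suppose all unfoldings have full row rank, and let $H\in\mathbb K$ have nonnegative diagonal. As $X\ne0$, the smallest diagonal entry of $H$ is zero. Shift the factors so that each has smallest diagonal entry zero.

The whole space is the direct sum of the tensor products of generalized eigenspaces of the factors. On each summand, the only eigenvalue of $H$ is the sum of the corresponding eigenvalues. Hence $\ker H\subseteq\bigotimes_\ell V_\ell$, where $V_\ell$ is the generalized kernel of $A_\ell$. The columns of $X_{(\ell)}$ then lie in $V_\ell$, so $V_\ell=\mathbb R^{d_\ell}$. Every factor is nilpotent and $H$ has zero diagonal. Lemma 1(ii) gives a minimizer. ∎

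### A.2 The short axes

Triangularity means that a leading corner of $HX$ depends only on the same corner of the data. We use this to control the short factors, whatever the length of the long axis.

Suppose the dataset is not a single matrix. Fix $\ell<K$ and put $d=d_\ell$. Let $X_1$ be the $d\times d$ slice whose rows run along axis $\ell$ and whose columns run along the first $d$ positions of axis $K$, with all other indices equal to 1. Let $X_2$ be the same slice with one other index raised to 2. This index belongs to a third axis, or to the replicates if $K=2$.

Factor $X_1=\Lambda R$, with $\Lambda$ unit lower triangular and $R$ upper triangular. Put $Z=\Lambda^{-1}X_2R^{-1}$ and

$$b_\ell=\max\Big\{d,\ \|\Lambda^{\pm1}\|,\ \|R^{\pm1}\|,\ \|Z\|,\ \max_{i,j}|Z_{ij}|^{-1}\Big\}.$$

If $X$ has a density, then almost surely the factorization exists and $b_\ell<\infty$.

**Lemma 2** *Every $H\in\mathbb L^\oplus$ satisfies $\|A_\ell\|_F\le b_\ell^{\,C}\|HX\|_F$.*

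*Proof.* Let $\eta=\|HX\|_F$, and write $O(\eta)$ for any quantity of Frobenius norm at most $b_\ell^C\eta$. The two corresponding slices of $HX$ are

$$A_\ell X_1+X_1U\qquad\text{and}\qquad A_\ell X_2+X_2U+aX_2+a'X_1 .$$

Here $a,a'$ are scalars. The matrix $U$ is the transposed leading block of $A_K$ plus a multiple of $I$, so it is upper triangular.

Put $A'=\Lambda^{-1}A_\ell\Lambda$ and $U'=RUR^{-1}$. Multiplying by $\Lambda^{-1}$ on the left and $R^{-1}$ on the right gives

$$A'+U'=O(\eta),\qquad A'Z+ZU'+aZ+a'I=O(\eta).$$

Let $w$ be the diagonal of $A'$. Since $A'$ is lower and $U'$ is upper triangular, the first relation gives $A'=\operatorname{diag}(w)+O(\eta)$ and $U'=-\operatorname{diag}(w)+O(\eta)$. The second then gives

$$(w_i-w_j+a)Z_{ij}=O(\eta)\qquad(i\ne j).$$

Divide by $Z_{ij}$ and subtract the same relation for $(j,i)$ to get $w_i-w_j=O(\eta)$. As $\sum_iw_i=\operatorname{tr}A_\ell=0$, we obtain $w=O(\eta)$, and hence $A_\ell=O(\eta)$. ∎

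For a single matrix, regard $X$ as a $p\times q$ array with $p=d_1$. Almost surely $X=\Lambda R$, where $\Lambda$ is $p\times p$ lower triangular, $R$ is $p\times q$ upper triangular, and both have nonzero diagonal entries.

**Lemma 3** *If $H=A_1\oplus A_2\in\mathbb K$, there is $w\in\mathbb R^p$ with*

$$A_1\Lambda=\Lambda\operatorname{diag}(w),\qquad RA_2^T=-\operatorname{diag}(w)R.\tag{3}$$

*If $H$ also has nonnegative diagonal, then $A_1=0$.*

*Proof.* The equation $A_1X+XA_2^T=0$ reads $(\Lambda^{-1}A_1\Lambda)R=-RA_2^T$. Its first $p$ columns show that the lower triangular matrix $\Lambda^{-1}A_1\Lambda$ is also upper triangular. It is therefore diagonal, which proves (3).

By (3), the diagonal of $H$ contains $w_i-w_j$ for all $i,j\le p$. If these are all nonnegative, then $w$ is constant. So $A_1$ is scalar and traceless, hence zero. ∎

### A.3 Existence and uniqueness

*Proof of Theorem 1(a)–(c).* Almost surely, every set of at most $m$ rows of $X_{(K)}$ is linearly independent.

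Suppose a vertex $j$ of $\mathfrak G_K$ has at least $m$ parents. Then $z^TX_{(K)}=0$ for some $z$ supported on $\mathrm{pa}(j)\cup\{j\}$ with $z_j=1$. The factor $A_K=e_jz^T$ gives an element of $\mathbb K$ with nonnegative, nonzero diagonal. By Lemma 1, $f$ is unbounded below and not strongly convex.

Now suppose $\Delta<m$. If $H\in\mathbb K$ has zero short factors, then $A_KX_{(K)}=0$. Each row of $A_K$ has at most $m$ nonzero entries, so $H=0$.

If the dataset is not a single matrix, Lemma 2 shows that every $H\in\mathbb K$ has zero short factors. Thus $\mathbb K=0$, proving (c). For a single matrix, Lemma 3 gives the same conclusion for every $H\in\mathbb K$ with nonnegative diagonal. In both cases, Lemma 1(ii) and (iii) give (b). ∎

*Proof of Corollary 2.* Almost surely no entry of $X$ is zero. The sum of $\|LX\|_F$ and the penalty is then a norm on $\mathbb L^\oplus$, since it vanishes only for diagonal $L$ with $LX=0$. So $F(L)+2\log\det L$ grows at least linearly in $\|L\|_F$. As in Lemma 1, the sublevel sets of $F$ are compact.

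By Lemmas 1(iii), 2 and 3, two minimizers can differ only in the off-diagonal entries of $A_K$. With all other parameters fixed, $F$ splits into one lasso problem for each row $j$ of $A_K$. Its predictors are the rows of $X_{(K)}$ indexed by $\mathrm{pa}(j)$.

Lemmas 3 and 4 of [10] show that predictors with a joint density are almost surely in general position, and that the lasso solution is then unique for every response and every positive penalty. The two minimizers therefore agree. ∎

### A.4 The matching condition

Consider a single matrix with $\Delta<m=p$. The condition $\mathbb K\ne0$ is the simultaneous vanishing of certain minors, which are polynomials in $X$ with rational coefficients. It therefore holds either everywhere or only on a null set. We can decide which by testing one $X$ whose entries are algebraically independent over $\mathbb Q$.

Take $X=\Lambda R$, where all the entries of $\Lambda$ and $R$ permitted by triangularity are algebraically independent. Products of this triangular form are dense, so the entries of $X$ are algebraically independent too.

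For a vertex $j$ of $\mathfrak G_1$, let $v_j\in\mathbb R^p$ be row $j$ of $\Lambda$. For a vertex $j$ of $\mathfrak G_2$, let $v_j$ be column $j$ of $R$. In both cases $v_j$ has support $[h_j]$. With $\circ$ denoting the entrywise product, define the linear map

$$\phi_j(w)=w\circ v_j\quad\bmod\ \operatorname{span}\{v_i:i\in\mathrm{pa}(j)\cup\{j\}\}.$$

Equation (3) has a solution supported on the candidate graphs exactly when $\phi_j(w)=0$ for every vertex of both graphs. Any such solution gives an element of $\mathbb K$, which is nonzero if $w$ is not constant. Constant vectors $w$ always satisfy these conditions, and by Section A.3 they give only $H=0$. Hence

$$\mathbb K=0\iff\{w:w_p=0,\ \phi_j(w)=0\text{ for all vertices }j\}=\{0\}.\tag{4}$$

Below, $\mathbb R^k$ denotes the span of the first $k$ coordinate vectors.

**Lemma 4** *Fix a vertex $j$, and let $h=h_j$ and $S\subseteq[h-1]$. For $k\in S$, let $w^k$ have its last nonzero entry in position $k$. Suppose the entries of each $w^k$ lie in the field generated by the entries of the vertex vectors other than $v_j$. Then the $\phi_j(w^k)$, $k\in S$, are linearly independent if and only if $S$ can be matched to the slack intervals of $j$.*

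*Proof.* For $k<h$,

$$|I_j\cap[k]|=\min\{k-|\mathrm{pa}(j)\cap[k]|,\ h-1-|\mathrm{pa}(j)|\}.$$

The intervals of $j$ are nested. By Hall's theorem, $S$ can be matched to them exactly when

$$|S\cap[k]|+|\mathrm{pa}(j)\cap[k]|\le k\ \ \text{for all }k<h,\qquad |S|+|\mathrm{pa}(j)|\le h-1.\tag{5}$$

The vector $v_j$ and its parent vectors are linearly independent, because $\Lambda$ is invertible and any $p$ columns of $X$ are independent. So we must decide when the family consisting of $v_j$, its parent vectors and the $w^k\circ v_j$ is independent.

All these vectors lie in $\mathbb R^h$. Those indexed by $S\cap[k]$ or $\mathrm{pa}(j)\cap[k]$ lie in $\mathbb R^k$. Independence therefore implies (5).

Conversely, assume (5). Hall's theorem assigns distinct coordinates to the parents, with parent $i$ receiving one in $[\min(i,h-1)]\setminus S$. The corresponding minor of the parent vectors contains a nonzero monomial, so it is nonzero. Thus the parent vectors and the $e_k$, $k\in S\cup\{h\}$, are independent.

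Temporarily replace $v_j$ by $(x,x^2,\dots,x^h,0,\dots,0)$ and let $x\to\infty$. After rescaling, $v_j$ tends to $e_h$ and $w^k\circ v_j$ tends to $e_k$. Some maximal minor of our family is therefore a nonzero polynomial in the entries of $v_j$. Its coefficients lie in the stated field, so it is nonzero at the actual $v_j$. ∎

*Proof of Theorem 1(d).* The case $\Delta\ge m$ was handled in Section A.3, so assume $\Delta<m$.

Suppose $[p-1]$ cannot be matched. By Hall's theorem, some $T\subseteq[p-1]$ meets fewer than $|T|$ slack intervals. Consider the span of the indicator vectors $\mathbf 1_{[k]}$, $k\in T$. We have $\phi_j(\mathbf 1_{[k]})=0$ for $k\ge h_j$. By Lemma 4, the rank of $\phi_j$ on this span is at most the number of intervals of $j$ that meet $T$. These ranks sum to less than $|T|$, so the space in (4) is nonzero.

Now suppose $[p-1]$ can be matched. We impose the equations $\phi_j(w)=0$ one vertex at a time, taking the vertices of both graphs in nondecreasing order of $j$. This mirrors the greedy matching of points to intervals [11].

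Let $W\subseteq\{w:w_p=0\}$ be the current solution space. Let $P$ be the set of last nonzero positions of its nonzero vectors, so that $\dim(W\cap\mathbb R^k)=|P\cap[k]|$. We show by induction that $P$ can be matched to the intervals of the unprocessed vertices. Initially $P=[p-1]$.

Let $j$ be the next vertex, let $h=h_j$, and let $S\subseteq P$ be the set currently matched to its intervals. Parents precede children, so the equations defining $W$ do not involve $v_j$. Hence $W$ has an echelon basis $(w^k)_{k\in P}$ over the field in Lemma 4, and the $\phi_j(w^k)$ with $k\in S$ are independent. Let $P'\subseteq P$ be the set of positions for $W\cap\ker\phi_j$. Rank–nullity on $W\cap\mathbb R^k$ gives

$$|P'\cap[k]|\le|(P\setminus S)\cap[k]|\qquad(k<h).$$

Thus the $a$-th smallest element of $P'\cap[h-1]$ is at least the $a$-th smallest element of $P\setminus S$. Give the former the interval of the latter. This is valid because every remaining interval ends at $h-1$ or later. Elements of $P'$ that are at least $h$ keep their intervals. This completes the induction.

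At the end no intervals remain, so $P=\emptyset$ and $W=0$. By (4), $\mathbb K=0$. ∎

*Proof of Corollary 1.* For complete graphs, $\Delta=d_K-1$. A single matrix with $\Delta<m$ is square and has no slack intervals, while $[d_1-1]$ is nonempty. Apply Theorem 1. ∎

## B Proofs for Section 4

By scaling, we take $\sigma=1$ in Sections B.1 and B.2. A centered Gaussian $a\times b$ matrix $Y$ with covariance at most $\kappa I$ satisfies

$$\mathbb P\big(\|Y\|>\sqrt\kappa(\sqrt a+\sqrt b+x)\big)\le e^{-x^2/2}.\tag{6}$$

Indeed, the expected norm of a standard Gaussian matrix is at most $\sqrt a+\sqrt b$ [12]. Jensen's inequality gives $\mathbb E\|Y\|\le\sqrt\kappa(\sqrt a+\sqrt b)$, and Gaussian concentration gives (6).

### B.1 Two random matrix estimates

The first estimate adapts Lemma 1 of [5]. Its trace argument is due to Haagerup and Thorbjørnsen and to Pisier; see [13].

**Lemma 5** *Let $\operatorname{vec}[X]$ be centered Gaussian with covariance between $I$ and $\kappa I$, and suppose $d_K^2\le\varepsilon nd_\forall$. Except with probability at most $e^{-\sqrt{\varepsilon nd_\forall}}$, every Kronecker sum satisfies $\|HX\|_F^2\ge\frac n2\|H\|_F^2$.*

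*Proof.* Put $d=\lfloor\sqrt{\varepsilon nd_\forall}\rfloor$, so that $d_\ell\le d\le m_\ell$ for all $\ell$. For a random operator $Q$, write $|Q|_*=(\mathbb E\|Q\|^{2d})^{1/2d}$. On tuples of square matrices, with the Frobenius inner product, define

$$T_X(B_1,\dots,B_K)=\Big(\bigoplus_\ell m_\ell^{-1/2}B_\ell\Big)X .$$

We have $\mathbb E\|HX\|_F^2\ge n\|H\|_F^2$. By (2), it suffices to show that $D=T_X^TT_X-\mathbb E\,T_X^TT_X$ has norm at most $1/2$.

Let $X'$ be an independent copy of $X$. Then $Y=(X+X')/\sqrt2$ and $Y'=(X-X')/\sqrt2$ are independent with the law of $X$, and

$$T_X^TT_X-T_{X'}^TT_{X'}=T_Y^TT_{Y'}+T_{Y'}^TT_Y .$$

Adding independent centered Gaussians to $Y,Y'$ turns them into $\sqrt\kappa G,\sqrt\kappa G'$, with $G,G'$ independent and standard. Two applications of Jensen's inequality give

$$|D|_*\le2\kappa\,|T_G^TT_{G'}|_* .$$

We bound the $K^2$ blocks of $T_G^TT_{G'}$.

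The diagonal block $\ell$ has norm $\|G_{(\ell)}G_{(\ell)}'^T\|/m_\ell$. Condition on $G$ and project $G'_{(\ell)}$ onto the row space of $G_{(\ell)}$. This bounds the numerator by $\|G_{(\ell)}\|$ times the norm of an independent standard Gaussian $d_\ell\times d_\ell$ matrix. By (6), the block has $|\cdot|_*$ at most $C\sqrt{d/m_\ell}\le Cd/\sqrt{nd_\forall}$.

For $k\ne\ell$, cut $G,G'$ into $N=nd_\forall/(d_kd_\ell)$ slices $G_\alpha,G'_\alpha$ of size $d_k\times d_\ell$. The block $(k,\ell)$ has norm $\|Q\|/\sqrt{m_km_\ell}$, where $Q=\sum_\alpha G_\alpha\otimes G'_\alpha$. Extending each slice to a standard Gaussian $d\times d$ matrix can only increase this norm, so do so. For $\boldsymbol\alpha\in[N]^{2d}$, let

$$\tau_{\boldsymbol\alpha}=\mathbb E\operatorname{tr}\big(G_{\alpha_1}G_{\alpha_2}^T\cdots G_{\alpha_{2d-1}}G_{\alpha_{2d}}^T\big),\qquad\tau=\mathbb E\operatorname{tr}\big((G_1G_1^T)^d\big)\le(Cd)^d .$$

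Wick's formula gives $0\le\tau_{\boldsymbol\alpha}\le\tau$. Since $\sum_\alpha G_\alpha$ has the law of $\sqrt NG_1$, we have $\sum_{\boldsymbol\alpha}\tau_{\boldsymbol\alpha}=N^d\tau$. Therefore

$$\mathbb E\|Q\|^{2d}\le\mathbb E\operatorname{tr}\big((QQ^T)^d\big)=\sum_{\boldsymbol\alpha}\tau_{\boldsymbol\alpha}^2\le N^d\tau^2 .$$

This block thus has $|\cdot|_*$ at most $Cd\sqrt{N/(m_km_\ell)}=Cd/\sqrt{nd_\forall}$.

The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Minkowski's inequality now gives $|D|_*\le CK\kappa\sqrt\varepsilon=C\sqrt{c_0}$. Choose $c_0$ so that this is at most $1/(2e)$. By Markov's inequality, $\mathbb P(\|D\|>1/2)\le e^{-2d}\le e^{-\sqrt{\varepsilon nd_\forall}}$. ∎

The second estimate is a standard type of bound in smoothed analysis [14, 15]. We include a proof of the form we need.

**Lemma 6** *Let $Y$ be any Gaussian $q\times m$ matrix with $q\le m$ and covariance at least $I$. With $r=m-q+1$,*

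$$\mathbb P\big(\lambda_{\min}(YY^T)\le ur^2/m\big)\le(Cu)^{r/4}.$$

*Proof.* By conditioning, we may assume $Y$ is a fixed matrix plus standard Gaussian noise. Fix a unit vector $z$, and rotate the rows so that $z=e_1$. Then $1/(z^T(YY^T)^{-1}z)$ is the squared distance from the first row to the span of the others. Given the other rows, this is a noncentral $\chi_r^2$ variable, so it stochastically dominates $\chi_r^2$.

Put $a=r/4$, and let $g\in\mathbb R^q$ be an independent standard Gaussian vector. Then

$$\mathbb E\,\lambda_{\min}(YY^T)^{-a}\cdot\mathbb E|g_1|^{2a}\le\mathbb E\big(g^T(YY^T)^{-1}g\big)^a\le\mathbb E\|g\|^{2a}\cdot\mathbb E(\chi_r^2)^{-a}.$$

The Gamma-function formulas for these moments and Stirling's formula give

$$\mathbb E|g_1|^{2a}\ge(cr)^a,\qquad\mathbb E\|g\|^{2a}\le(Cm)^a,\qquad\mathbb E(\chi_r^2)^{-a}=\frac{\Gamma(a)}{2^a\Gamma(2a)}\le(C/r)^a .$$

Hence $\mathbb E\,\lambda_{\min}(YY^T)^{-a}\le(Cm/r^2)^a$, and Markov's inequality finishes the proof. ∎

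### B.2 Proof of Theorem 2

**(a)** Take the single factor $A_K=e_qz^T$, where $z$ is a unit eigenvector for the smallest eigenvalue of $X_{(K)}X_{(K)}^T$. Lemma 1(i) gives $\mu\le2\gamma$. The tail bound is Lemma 6.

**(b)** Truncate the long axis to its first $k=\min(q,\lfloor\varepsilon m\rfloor)$ positions. The hypothesis says $\varepsilon m\ge d_{K-1}$, so

$$k\ge d_{K-1},\qquad k\ge\varepsilon q/2,\qquad k^2\le\varepsilon km .$$

The truncated dataset has $km$ entries and the same covariance bounds. Lemma 5 applies to it, with failure probability at most $e^{-\varepsilon\sqrt{nd_\forall}/2}$. Also, by (6), each of the bounds

$$\|X_{(\ell)}\|^2\le9\kappa m_\ell\tag{7}$$

fails with probability at most $e^{-m_\ell/2}\le e^{-\sqrt{nd_\forall}/2}$. Assume that none of these $K+1$ failures occurs.

Let $H\in\mathbb L^\oplus$, and let $M$ be $H$ with its long factor set to zero. By triangularity, the truncation of $HX$ is obtained by applying a Kronecker sum to the truncated data. This sum has the same short factors as $H$, and its long factor is the leading $k\times k$ block of $A_K$. Lemma 5 and (2) give

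$$\|HX\|_F^2\ge\frac{k}{2q}\sum_{\ell<K}m_\ell\|A_\ell\|_F^2\ge\frac\varepsilon4\,n\|M\|_F^2 .\tag{8}$$

By (7), Cauchy–Schwarz and (8),

$$\|MX\|_F^2\le9K\kappa\,n\|M\|_F^2\le\frac{36K\kappa}{\varepsilon}\|HX\|_F^2 .$$

We can now recover the long factor:

$$m\gamma\|A_K\|_F^2\le\|A_KX_{(K)}\|_F^2\le2\|HX\|_F^2+2\|MX\|_F^2\le\frac{74K\kappa}{\varepsilon}\|HX\|_F^2 .$$

Since $\gamma\le9\kappa$ by (7), combining this with (2) and (8) yields

$$\gamma\,n\|H\|_F^2\le\frac{110K\kappa}{\varepsilon}\|HX\|_F^2 .$$

By Lemma 1(i), $\mu\ge\varepsilon\gamma/(55K\kappa)=c\gamma/(K\kappa)^3$.

**(c)** Put $\theta=\kappa nd_\forall/\delta$. Each probability bound below can be made smaller than any fixed negative power of $\theta$ by increasing $C$. There are only polynomially many events in $\theta$, so their total failure probability can be made at most $\delta$.

Markov's inequality gives $\|X\|_F\le\theta^C$. Lemma 6 gives $\gamma^{-1}\le\theta^C$. For each short axis, it also gives $\|X_{1,k}^{-1}\|\le\theta^C$ for every leading $k\times k$ block $X_{1,k}$ of the slice $X_1$ from Section A.2.

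Column $k$ of $R^{-1}$ is the last column of $X_{1,k}^{-1}$, padded with zeros. Row $k+1$ of $\Lambda^{-1}$ is $(-z^TX_{1,k}^{-1},1,0,\dots,0)$, where $z$ holds the first $k$ entries of row $k+1$ of $X_1$. Together with $\Lambda=X_1R^{-1}$ and $R=\Lambda^{-1}X_1$, this bounds $\|\Lambda^{\pm1}\|$, $\|R^{\pm1}\|$ and $\|Z\|$ by $\theta^C$.

Given $X_1$, the slice $X_2$ is Gaussian with covariance at least $I$. Each $Z_{ij}$ is then Gaussian with standard deviation at least $1/(\|\Lambda\|\|R\|)$. Bounding its density gives $|Z_{ij}|^{-1}\le\theta^C$ with the required probability.

Thus every $b_\ell\le\theta^C$, and Lemma 2 gives $\|A_\ell\|_F\le\theta^C\|HX\|_F$ for $\ell<K$. Finally,

$$\sqrt{m\gamma}\,\|A_K\|_F\le\|HX\|_F+\|X\|_F\sum_{\ell<K}\|A_\ell\|_F\le\theta^C\|HX\|_F .$$

Equation (2) and Lemma 1(i) give $\mu\ge\theta^{-C}$. ∎

### B.3 Proof of Corollary 3

Choose an orthonormal basis of $\mathbb L^\oplus$ in which every element acts along one axis. Use one element for each candidate edge, and at most $\sum_\ell d_\ell$ diagonal elements. There are at most $Kq^2$ elements in total, and each has operator norm at most $\sqrt{n/m}$. In these coordinates, the penalty is $\lambda=8\sigma\sqrt{\kappa t/n}$ times the L1 norm of the edge coordinates.

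The vector $g=\operatorname{vec}[L^*X]$ is standard Gaussian. The derivative of $f$ at $L^*$ along a basis element $H$ is $\frac2n(g^TBg-\operatorname{tr}B)$, where $B$ is the symmetric part of $I_n\otimes H(L^*)^{-1}$. Since $\|(L^*)^{-1}\|\le\sigma\sqrt\kappa$,

$$\|B\|_F\le\sigma\sqrt{\kappa n},\qquad\|B\|\le\sigma\sqrt{\kappa n/m}.$$

Gaussian quadratic forms satisfy [16, Example 2.12]

$$\mathbb P\big(|g^TBg-\operatorname{tr}B|>2\|B\|_F\sqrt t+2\|B\|t\big)\le2e^{-t}.$$

As $t\le m$, every coordinate of $\nabla f(L^*)$ is at most $\lambda$ in absolute value, except with probability at most $2Kq^2e^{-t}$.

On this event, $F$ has a subgradient $z$ at $L^*$ that vanishes on the absent edges. Its other coordinates are at most $2\lambda$ in absolute value on the $s$ true edges, and at most $\lambda$ on the diagonal elements. Strong convexity gives $\mu\|\hat L-L^*\|_F^2\le\langle z,L^*-\hat L\rangle$, so

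$$\|\hat L-L^*\|_F\le\frac\lambda\mu\sqrt{4s+\textstyle\sum_\ell d_\ell}.$$

Substituting the lower bound on $\mu$ from Theorem 2(a) and (b) completes the proof. ∎
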